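# Attaining semiparametric power bounds with dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee (2024) derives local power bounds for semiparametric models and states that the efficient score test attains them whether or not the data are i.i.d. I show that this statement fails in a stationary Gaussian model. In an ergodic Markov regression, moreover, no valid test attains the bound outside a meagre set of nuisance parameters. I then construct a feasible randomised test for conditional moment models whose Hilbert space nuisance parameter enters linearly, through predetermined features in a known compact set. Its null rejection probability converges to the nominal level uniformly over all adapted designs, given bounds (which need not be known) on the nuisance norm and the conditional fourth moments. For stationary data it attains the power bound under a weak dependence condition, given bounds on the conditional variance and the rank of the information matrix. No rate of estimation and no invertible information operator are assumed. In single index models, and in instrumental variables models with nonparametric controls, absolute regularity at an arbitrarily slow rate is enough. The test also has root-$n$ power in partially linear adaptive experiments with overlap and an unknown assignment rule.

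## 1 Introduction

A semiparametric power bound is useful to the extent that some test reaches it. With independent data the route goes back to Neyman (1959): project the score for the parameter of interest off the nuisance scores, estimate the result, and form a quadratic statistic. Lee (2024) extends the classical bounds to locally asymptotically normal (LAN) models with singular information. His Theorem 4 states that the same route attains them without independence or a boundedly invertible information operator. Estimability of the projected score is a separate, high level assumption.

I show that both steps can fail under dependence. In a regular Gaussian time series model the projected score is zero at every sample size, although the efficient information is positive (Theorem 1). Lee's attainment theorem is therefore false as stated. This can be repaired when the nuisance parameter is known. However, there is a Markov regression with a smooth nuisance function in which every valid test has, generically, local power at most twice its level (Theorem 2).

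The main contribution is a different route, for models of the form
$$E[\,y_t(\theta)-\langle k_t(\theta),\eta\rangle\mid \mathcal F_{t-1}]=0,$$
where $\eta$ lies in a Hilbert space and the features $k_t$ are predetermined and lie in a known compact set. Instruments are chosen one observation at a time, each correcting the sample correlation with the nuisance directions left by its predecessors. Approximate orthogonality then holds on every sample path, and the moment remains a martingale. Under bounded conditional fourth moments, the resulting test has three properties.

1. Its null rejection probability tends to $\alpha$ uniformly over bounded sets of $\eta$ and over all adapted designs. Stationarity and identification play no role (Theorem 3).
2. It attains the power bound for stationary, weakly dependent data, given bounds on the conditional variance and the rank of the information (Theorem 4). Its inputs need only be consistent. For single index and instrumental variables (IV) models they can be built without knowledge of the process (Proposition 2 and Corollary 1).
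3. It has root-$n$ power in partially linear adaptive experiments with overlap and nondegenerate errors, even if the assignment rule is unknown and never stabilises (Theorem 5).

Three lines of work are related. The first is orthogonal score and sieve inference (Choi, Hall and Schick, 1996; Chen, Liao and Sun, 2014; Chernozhukov et al., 2022; Lee, Stoltenberg and Mykland, 2025). Feasible procedures there rely on rate or approximation conditions and, for time series, on mixing rates. Ritov and Bickel (1990) showed that information bounds can be unattainable with rough nuisance parameters. In Theorem 2(i) the obstacle is dependence, as in the density estimation counterexample of Adams and Nobel (1998).

The second is in-sample balancing (Armstrong, Kolesár and Kwon, 2020; Hirshberg and Wager, 2021), which avoids smoothness conditions on the projection. Those weights depend on the entire design, so the arguments for their validity do not cover feedback from outcomes to later regressors.

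The third, and closest, is inference from adaptively collected data. Greedy predictable weights were introduced by Deshpande et al. (2018) for finite dimensional regression and developed by Khamaru et al. (2021). Hadad et al. (2021) and Lin, Khamaru and Wainwright (2023) base their procedures on the assignment probabilities. I also borrow stopping at a fixed information level from Lai and Siegmund (1983), a least squares recursion from Lai and Wei (1982), and the information gain from Srinivas et al. (2010). The potential argument resembles the drift-plus-penalty method (Neely, 2010). To my knowledge, no earlier test combines exact asymptotic size over all adapted designs with semiparametric efficiency when the nuisance parameter is infinite dimensional.

## 2 Obstacles to attainment

### 2.1 The local setup

The hypothesis is $\mathrm H_0:\theta=\theta_0\in\mathbb R^{d_\theta}$, tested at level $\alpha\in(0,1/2)$. As in Lee (2024), local perturbations $P_{n,h}$ of a null law $P_n$ are indexed by $h=(\tau,b)\in\mathbb R^{d_\theta}\times B$, with $B$ a linear space. LAN means that
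$$\log\frac{dP_{n,h}}{dP_n}=\Delta_nh-\tfrac12\|\Delta_nh\|^2+o_{P_n}(1),$$
where $\Delta_n$ is a bounded linear map into $L_2^0(P_n)$ and $\Delta_nh$ converges to $\mathcal N(0,\|h\|_K^2)$ weakly and in second moment. The efficient information is defined by $\tau'\tilde{\mathcal I}\tau=\inf_b\|(\tau,b)\|_K^2$. If $r=\operatorname{rank}\tilde{\mathcal I}\ge1$, put
$$\pi^\star(\tau)=\mathrm P\big(\chi^2_r(\tau'\tilde{\mathcal I}\tau)>\chi^2_{r,1-\alpha}\big).$$
This bounds the power of asymptotically unbiased tests when $d_\theta=1$. In general it bounds the minimum power over $\{(\bar\tau,b):\bar\tau'\tilde{\mathcal I}\bar\tau\ge\tau'\tilde{\mathcal I}\tau\}$ (Lee, 2024, Theorems 2 and 3).

The efficient score $\tilde\ell_n$ is the residual from projecting the score for $\theta$ on the closure of $\{\Delta_n(0,b):b\in B\}$ in $L_2(P_n)$. Lee's Theorem 4 concludes that its limiting variance is $\tilde{\mathcal I}$.

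### 2.2 The efficient score can vanish

**Theorem 1.** *Let $Y_1,\dots,Y_n$ be a centred stationary Gaussian series with spectral density $f_0e^{\theta+\eta}$. Here $f_0(\nu)=|1+ae^{i\nu}|^2/2\pi$ with $0<|a|<1$, and $\eta$ is an even trigonometric polynomial with integral zero. At $(\theta,\eta)=(0,0)$ the model is LAN with $\tilde{\mathcal I}=1/2$, but $\tilde\ell_n=0$ for every $n$.*

The parameter $\theta$ is the log innovation variance, and the information operator is a multiple of the identity on $L_2$. The moment $\tilde\ell_n=0$, estimated by zero, meets all the hypotheses of Lee's Theorem 4. The resulting test never rejects.

The error enters through his Theorem S2 on convergence of projections. Its proof needs weak limits of elements of the approximating subspaces to lie in the limiting subspace, and this is not assumed. His power bounds and his i.i.d. examples are unaffected. A correct substitute is the following.

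**Proposition 1.** *In every LAN model there are $g_n\in L_2^0(P_n)^{d_\theta}$ with $g_n\rightsquigarrow\mathcal N(\tilde{\mathcal I}\tau,\tilde{\mathcal I})$ under each $P_{n,h}$.*

These moments depend on the true nuisance parameter. The next result shows that they need have no feasible counterpart.

### 2.3 The bound can be out of reach

Let $P_{n,\theta,f}$ be the law of $n$ observations from
$$Y_t=\theta X_t+f(V_t)+\epsilon_t,$$
where the $\epsilon_t$ are i.i.d. standard normal and independent of the design. Take $\theta_0=0$, and let $H^s$ denote the $L_2$-Sobolev space of order $s$.

**Theorem 2.** *(i) There is a stationary ergodic Markov chain $(X_t,V_t)$ on $\{-1,1\}\times[-1,1]$ with the following properties for every $s>1/2$. The model is LAN with $\tilde{\mathcal I}=1$ at each $f\in H^s$. If tests $\phi_n$ satisfy $\limsup_nP_{n,0,f}\phi_n\le\alpha$ for each $f\in H^s$, then for all $f$ outside a meagre subset of $H^s$,*
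$$\limsup_nP_{n,\tau/\sqrt n,f}\,\phi_n\le2\alpha\qquad\text{for every }\tau.$$

*(ii) Let the $V_t$ be i.i.d. uniform on $[0,1]^q$ and let the $X_t$ be i.i.d. uniform signs independent of them, so that again $\tilde{\mathcal I}=1$. Let $0<s<q/2$. Suppose $\phi_n$ has asymptotic level $\alpha$ uniformly over non-random designs and over smooth $f$ with $\|f\|_{H^s}\le1$. Then $\limsup_nP_{n,\tau/\sqrt n,0}\phi_n\le\alpha$ for every $\tau$.*

Part (i) applies even if the law of the design is known, so an attainment theorem must assume more than ergodicity. Part (ii) parallels a threshold found by Armstrong and Kolesár (2021) for treatment effects. It shows that the condition $s>q/2$ used below cannot be lowered, the boundary case aside.

## 3 Testing by sequential orthogonalisation

### 3.1 The model

Let $\mathcal H$ be a separable Hilbert space and $\mathcal K$ a known compact subset of its unit ball. Write $y_t=y_t(\theta_0)$ and $k_t=k_t(\theta_0)$. Both are observed.

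**Assumption 1 (Null model).** *For a filtration $(\mathcal F_t)$, $k_t\in\mathcal K$ is $\mathcal F_{t-1}$-measurable, $y_t$ is $\mathcal F_t$-measurable, and*
$$y_t=\langle k_t,\eta\rangle+\epsilon_t,\qquad E[\epsilon_t|\mathcal F_{t-1}]=0,\qquad E[\epsilon_t^4|\mathcal F_{t-1}]\le M,\qquad\|\eta\|\le M.$$

Let $\mathcal P_n(M)$ be the set of all such laws, and let $\sigma_t^2=E[\epsilon_t^2|\mathcal F_{t-1}]$. The test does not use $M$.

For $\mathcal H=H^s$ on a cube in $\mathbb R^q$ with $s>q/2$, let $k(v)$ represent evaluation at $v$. After rescaling the norm, the range of $k$ is an admissible $\mathcal K$.

**Example 1 (Single index model).** Let $Y_t=f(X_{1t}+X_{2t}'\theta)+\epsilon_t$. The regressors are predetermined and may depend on past outcomes. If $V_t=X_{1t}+X_{2t}'\theta_0$ lies in a known compact interval and $f\in H^s$ with $s>1/2$, take $y_t=Y_t$ and $k_t=k(V_t)$. The link may be flat.

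**Example 2 (IV).** Let $Y_t=X_t'\theta+f(V_t)+\epsilon_t$ with $X_t$ endogenous. The controls $V_t\in[0,1]^q$ and the instruments are $\mathcal F_{t-1}$-measurable, and $f\in H^s$ with $s>q/2$. Take $y_t=Y_t-X_t'\theta_0$ and $k_t=k(V_t)$. The first stage is unrestricted.

### 3.2 The test

Define the information gain
$$\Gamma_n(\lambda)=\sup_{k_1,\dots,k_n\in\mathcal K}\log\det\big(I+\lambda^{-1}[\langle k_s,k_t\rangle]_{s,t\le n}\big).$$
The test uses a sequence $c=c_n\to\infty$ with $c\le\log n$, and sets $\lambda=\sqrt n/c^4$. Write $a_n\prec b_n$ if $c^ja_n/b_n\to0$ for every fixed $j$. The sequence is chosen so that
$$\Gamma_n(\lambda)\prec\sqrt n.\tag{1}$$

**Lemma 1.** *Such a sequence exists for every compact $\mathcal K$. For Sobolev features with $s>q/2$, one may take $c=\log n$.*

**Inputs.** Fix $\kappa\ge1$. The researcher supplies $\mathcal F_{t-1}$-measurable statistics $\hat d_t\in[-c,c]^{d_\theta}$ and $\hat\sigma_t^2\in[1/\kappa,\kappa]$. They are a candidate instrument and a guess at $\sigma_t^2$.

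**Residuals.** Put
$$A_t=\lambda I+\sum_{s\le t}k_s\otimes k_s,\qquad\hat\eta_t=A_t^{-1}\sum_{s\le t}k_sy_s,\qquad\hat\epsilon_t=y_t-\langle k_t,\hat\eta_{t-1}\rangle.$$
Let $G_t=\sqrt nA_t^{-1}$ and $g_t=\langle k_t,G_tk_t\rangle$, and write $\|x\|_G^2=\langle x,Gx\rangle$.

**Weights.** Split the sample into a pilot window $(0,n_0]$ and a main window $(n_0,n]$, where $n_0=\lceil n/c\rceil$. In each window, and separately for each coordinate of $\hat d_t$, start from $S=0$ and set
$$w_t=\operatorname*{arg\,min}_{|w|\le c}\Big\{\hat\sigma_t^2w^2-2\hat d_tw+\|S_{t-1}+wk_t\|_{G_t}^2\Big\},\qquad S_t=S_{t-1}+w_tk_t.\tag{2}$$
Thus $w_t$ is $(\hat d_t-\langle k_t,G_tS_{t-1}\rangle)/(\hat\sigma_t^2+g_t)$ truncated to $[-c,c]$. The element $S_t$ records the accumulated failure of orthogonality. Stack the coordinates into $w_t\in\mathbb R^{d_\theta}$.

**Statistic.** From the pilot window form
$$\hat V=n_0^{-1}\sum_{t\le n_0}w_tw_t'\hat\epsilon_t^2+I/c.$$
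Choose any $\mathcal F_{n_0}$-measurable $\hat r\in\{1,\dots,d_\theta\}$, the default being $d_\theta$. The rows of $\hat B$ are the leading $\hat r$ unit eigenvectors of $\hat V$, each divided by the square root of its eigenvalue. Put
$$Q_t=\frac1n\sum_{n_0<s\le t}\hat Bw_sw_s'\hat B'\hat\epsilon_s^2,\qquad N=\min\{t>n_0:\lambda_{\max}(Q_t)\ge1\}\wedge n.$$
With $Z\sim\mathcal N(0,I_{\hat r})$ drawn independently, define
$$T_n=\frac{\hat B}{\sqrt n}\sum_{n_0<t\le N}w_t\big(y_t-\langle k_t,\hat\eta_N\rangle\big)+(I-Q_{N-1})^{1/2}Z,\qquad\psi_n=\mathbf 1\{|T_n|^2>\chi^2_{\hat r,1-\alpha}\}.$$
Stopping deals with a realised variance above its pilot forecast, and the added noise with one below it. Both are asymptotically negligible under the conditions of Theorem 4.

### 3.3 Size

**Theorem 3.** *For every $M<\infty$ and every choice of inputs,*
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P_n(M)}|P\psi_n-\alpha|=0.$$

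The supremum includes trending designs, structural breaks and arbitrary feedback from outcomes to regressors. It includes every degree of identification, whether or not the laws are contiguous to a fixed point of identification failure. No consistency is asked of the inputs.

## 4 Power optimality

### 4.1 Stationary data

Fix a null law $P$ satisfying Assumption 1.

**Assumption 2 (Stationarity and LAN).** *Under $P$, $\mathcal F_t=\sigma(W_s:s\le t)$ for a stationary ergodic Euclidean process $(W_t)_{t\in\mathbb Z}$, and $\sigma_t^2\in[1/\kappa,\kappa]$. The local perturbations satisfy*
$$\log\frac{dP_{n,h}}{dP_n}=\frac1{\sqrt n}\sum_{t\le n}s_{h,t}-\frac12Es_{h,0}^2+o_P(1),$$
*where the $s_{h,t}$ are square integrable martingale differences, linear in $h$, with*
$$E[\epsilon_ts_{h,t}|\mathcal F_{t-1}]=\tau'd_t+\langle k_t,b_1\rangle.\tag{3}$$
*Here $d_t\in L_2(P)^{d_\theta}$ is $\mathcal F_{t-1}$-measurable and $b_1\in\mathcal H$ is determined by $b$. The variables $y_t,k_t,d_t,s_{h,t}$ are time-invariant functions of the process.*

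Equation (3) is the derivative of the moment restriction. With dots denoting derivatives at $\theta_0$,
$$d_t=-E[\dot y_t|\mathcal F_{t-1}]+\langle\dot k_t,\eta\rangle.\tag{4}$$
This is $f'(V_t)X_{2t}$ in Example 1 and $E[X_t|\mathcal F_{t-1}]$ in Example 2.

Let $p_t$ be the coordinatewise projection of $d_t$ on the closure of $\{\langle k_t,x\rangle:x\in\mathcal H\}$ in $L_2(\sigma_t^{-2}dP)$. Define
$$e_t=(d_t-p_t)/\sigma_t^2,\qquad J=E[\sigma_t^2e_te_t'].$$
For i.i.d. data $J$ is the bound of Chamberlain (1992).

Call the model *unrestricted* if its nuisance scores are dense among the square integrable stationary martingale differences that satisfy (3) with $\tau=0$ and some $b_1\in\mathcal H$. In that case $\tilde{\mathcal I}=J$. Indeed, $\tau'e_t\epsilon_t$ is orthogonal to every nuisance score and differs from $s_{(\tau,0),t}$ by a limit of such scores.

**Assumption 3 (Dependence).** *One of the following holds.*

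*(a) The variable $e_t$ is bounded, and for some $a>1$ each coordinate satisfies $\big(E\|E[e_jk_j|\mathcal F_0]\|^2\big)^{1/2}=O(j^{-a})$.*

*(b) The process $(W_t)$ is absolutely regular, meaning that its $\beta$-mixing coefficients tend to zero. The feature $k_t$ depends on finitely many lags, and $\{\langle k_t,x\rangle:x\in\mathcal H\}$ is dense in $L_2(\sigma(k_t))$.*

Condition (a) allows any Hilbert space of nuisance parameters. Condition (b) suits unknown functions of covariates and imposes no mixing rate. Every stationary aperiodic Harris recurrent Markov chain is absolutely regular.

**Assumption 4 (Consistent inputs).** *For $m=n_0$ and $m=n$,*
$$\frac1m\sum_{t\le m}\big(|\hat d_t-d_t|^2+|\hat\sigma_t^2-\sigma_t^2|\big)\xrightarrow{P}0.$$

**Theorem 4.** *Suppose Assumptions 1–4 hold, $r=\operatorname{rank}J\ge1$ and $P(\hat r=r)\to1$. Then, for every $h=(\tau,b)$,*
$$\lim_{n\to\infty}P_{n,h}\psi_n=\mathrm P\big(\chi_r^2(\tau'J\tau)>\chi^2_{r,1-\alpha}\big).$$
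*The limit is free of $b$, so the test is locally regular. In an unrestricted model the limit equals $\pi^\star(\tau)$.*

The rank condition holds by default when $J$ is nonsingular. The projection $p_t$ is not an input, and it need not be smooth or of the form $\langle k_t,x\rangle$. The information operator $E[\sigma_t^{-2}k_t\otimes k_t]$ is compact, so it has no bounded inverse when $\dim\mathcal H=\infty$.

Because Assumption 4 involves no rate, it can be met without modelling the process.

**Proposition 2.** *Suppose Assumptions 1 and 2 and equation (4) hold. Suppose $\dot y_t$ and $\dot k_t$ are square integrable, time-invariant functions of the process, observed at times $t$ and $t-1$ respectively. Suppose also that $\langle k_t,x\rangle=0$ a.s. implies $\langle\dot k_t,x\rangle=0$ a.s. Then Assumption 4 holds for inputs computed from the data by a rule that does not depend on $P$.*

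### 4.2 Adaptive experiments

The test also retains power without stationarity. Consider
$$Y_t=\theta X_t+\langle k_t,\eta\rangle+\epsilon_t,$$
where the treatment $X_t\in[-1,1]$ is $\mathcal F_{t-1}$-measurable and $k_t,\eta,\epsilon_t$ are as in Assumption 1. Let $\mathcal A_n(\tau)$ contain all such laws with $\theta=\theta_0+\tau/\sqrt n$ and
$$\sigma_t^2\ge\underline\sigma^2>0,\qquad\operatorname{Var}(X_t|\mathcal F_{t-2},k_t)\ge\underline v>0.$$
The last condition holds if a binary treatment is assigned with probabilities bounded away from zero and one. The probabilities may depend on the covariates and the whole history in any way.

**Theorem 5.** *Compute $\psi_n$ with $y_t=Y_t-\theta_0X_t$, $\hat d_t=X_t$ and $\hat\sigma_t^2=1$. Let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile. For each $\tau$,*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal A_n(\tau)}P\psi_n\ge\Phi\big(|\tau|\,\underline v\,\underline\sigma/\sqrt M-z_{\alpha/2}\big).$$

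The assignment probabilities are neither known nor estimated.

## 5 Examples

Let $W_t$ collect the variables revealed at time $t$, including the predetermined variables for period $t+1$.

**Corollary 1.** *Consider Example 1 with $s>3/2$, $E|X_{2t}|^2<\infty$ and $V_t$ atomless, or Example 2 with $E|X_t|^2<\infty$. Suppose Assumptions 1 and 2 hold with $d_t$ as in (4), the model is unrestricted, $J$ is nonsingular and $(W_t)$ is absolutely regular. With the inputs of Proposition 2 and $\hat r=d_\theta$, the test $\psi_n$ attains $\pi^\star$.*

This strengthens the examples in Lee (2024) in several respects even for i.i.d. data. His single index test assumes $o(n^{-1/4})$ rates for $f$, $f'$ and two conditional expectations. His IV test is shown to be efficient only under homoskedasticity. Here those conditional expectations are unrestricted, efficiency holds under heteroskedasticity of unknown form, and size is controlled over all of $\mathcal P_n(M)$.

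## 6 Conclusion

With dependent data, projecting scores and passing to the limit need not commute, and the limiting power bound need not be attainable. For the conditional moment models studied here, sequential orthogonalisation gives exact asymptotic size for all adapted designs and attains the bound under weak dependence.

The results do not cover unknown functions of endogenous variables. When $J$ is singular and nonzero, attainment requires its rank to be known or consistently estimated, although validity does not. The tuning is asymptotic, and I have not studied finite sample performance.

## Appendix: Proofs

### A.1 Results in Section 2

**Proof of Theorem 1.** Identify $h$ with the function $\tau+b(\nu)$. Let $\Sigma_n(f)$ be the Toeplitz matrix with entries $\int_{-\pi}^\pi f(\nu)\cos((j-l)\nu)\,d\nu$, and set
$$R_n(h)=\Sigma_n(f_0)^{-1/2}\Sigma_n(f_0h)\Sigma_n(f_0)^{-1/2}.$$
Its operator norm is at most $\|h\|_\infty$. Under the spectral density $f_0e^{h/\sqrt n}$, the vector $Z=\Sigma_n(f_0)^{-1/2}Y$ has covariance $I+R_n(h)/\sqrt n+O(1/n)$, the remainder being in operator norm. Expanding the Gaussian likelihood gives the LAN expansion with
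$$\Delta_nh=\frac{Z'R_n(h)Z-\operatorname{tr}R_n(h)}{2\sqrt n},\qquad\|\Delta_nh\|^2=\frac{\operatorname{tr}R_n(h)^2}{2n}\to\frac1{4\pi}\int_{-\pi}^\pi h^2.$$
The limit is the Toeplitz trace formula (Davies, 1973). Since the eigenvalues of $R_n(h)$ are bounded, Lyapunov's theorem gives asymptotic normality. Each $\Delta_n$ depends on finitely many Fourier coefficients of $h$ and so is bounded. As $\int b=0$, we get $\tilde{\mathcal I}=1/2$.

The even trigonometric polynomials $1$ and $f_0\cos j\nu$, $0\le j<n$, have distinct degrees and are therefore linearly independent. Their span thus contains a $b_n$ with $\int b_n=0$ and
$$\int b_nf_0\cos j\nu=\int f_0\cos j\nu,\qquad0\le j<n.$$
Then $\Sigma_n(f_0b_n)=\Sigma_n(f_0)$. Hence $\Delta_n(0,b_n)=\Delta_n(1,0)$ and $\tilde\ell_n=0$. ∎

**Proof of Proposition 1.** Let $\iota_i$ be the $i$th unit vector. Choose $h_{ij}=(\iota_i,b_{ij})$ with $\|h_{ij}\|_K\to\inf_b\|(\iota_i,b)\|_K$ as $j\to\infty$. By the parallelogram law this sequence is Cauchy. Its limit $h_i^*$ in the completed quotient space is orthogonal to every $(0,b)$, and the $h_i^*$ have Gram matrix $\tilde{\mathcal I}$.

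By polarisation, $\langle\Delta_nh,\Delta_n\bar h\rangle\to\langle h,\bar h\rangle_K$. Choose $j_n\to\infty$ so slowly that the error is at most $1/j_n$ for all pairs from $\{h_{ij}:i\le d_\theta,\,j\le j_n\}$. Put $g_{n,i}=\Delta_nh_{ij_n}$. Then
$$\lim_j\limsup_n\|g_{n,i}-\Delta_nh_{ij}\|=0.$$
It follows that $(g_n,\Delta_nh)$ is asymptotically normal for every $h$, with limiting variance $\tilde{\mathcal I}$ for $g_n$ and covariance $\tilde{\mathcal I}\tau$. Apply Le Cam's third lemma. ∎

**Proof of Theorem 2.** (i) Let the $X_t$ be i.i.d. uniform signs. Independently, let $(\zeta_{j,t})_t$, $j\ge1$, be independent stationary symmetric Markov chains on $\{-1,1\}$ with switching probabilities $\exp(-e^j)$. Put
$$V_t=X_t\sum_{j\ge1}3^{-j}\zeta_{j,t}.$$
The pair $(X_t,V_t)$ determines every $\zeta_{j,t}$, so it is Markov. It is ergodic, being a factor of a product of mixing processes.

At each date $X_t$ is independent of $V_t$. The ergodic theorem therefore gives LAN with
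$$\Delta_nh=n^{-1/2}\sum_t(\tau X_t+b(V_t))\epsilon_t,\qquad\|h\|_K^2=\tau^2+Eb(V_0)^2.$$
Thus $\tilde{\mathcal I}=1$.

Values of $V_t$ that differ in one of their first $j$ digits are at least $3^{-j}$ apart. Hence there is a smooth $r_j$ with $r_j(V_t)=X_t\zeta_{j,t}$ and $\|r_j\|_{H^s}\lesssim3^{j\lceil s\rceil}$. Take $j=\lceil\log\log n\rceil+1$. Then $f_n^\pm=f\pm\tau r_j/\sqrt n\to f$ in $H^s$.

With probability at least $1-n^{1-e}$, the chain $\zeta_{j,t}$ is constant for $t\le n$. When that constant is $\pm1$, we have $\tau X_t/\sqrt n+f(V_t)=f_n^\pm(V_t)$ for all $t\le n$. Conditioning on the design gives
$$P_{n,\tau/\sqrt n,f}\phi_n\le P_{n,0,f_n^+}\phi_n+P_{n,0,f_n^-}\phi_n+o(1).\tag{5}$$

Each map $f\mapsto P_{n,0,f}\phi_n$ is continuous on $H^s$. So the sets
$$F_{m,l}=\{f:P_{n,0,f}\phi_n\le\alpha+1/l\text{ for all }n\ge m\}$$
are closed, and for each $l$ they cover $H^s$. By Baire's theorem, $\bigcap_l\bigcup_m\operatorname{int}F_{m,l}$ has a meagre complement. For $f$ in this set and any $f_n\to f$, we have $\limsup_nP_{n,0,f_n}\phi_n\le\alpha$. Now use (5).

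(ii) Fix $s'\in(s,q/2)$. Let $\rho=\delta_nn^{-1/q}$, with $\delta_n\to0$ so slowly that $n^{-1/2}\rho^{-s'}\to0$. Call $t$ isolated if no other design point is within $2\rho$ of $V_t$. The expected fraction of other indices is $O(\delta_n^q)$.

Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. Put
$$f_n(v)=\tau n^{-1/2}\sum_{t\text{ isolated}}X_t\,\chi((v-V_t)/\rho).$$
The bumps have disjoint supports. The Hölder norm of order $s'$, and hence the $H^s$ norm, is therefore $O(n^{-1/2}\rho^{-s'})=o(1)$.

Given the design, the mean vectors under $(0,f_n)$ and $(\tau/\sqrt n,0)$ are at squared distance $\tau^2$ times the fraction of non-isolated indices. The total variation distance between the two conditional laws thus tends to zero in probability. Apply the size condition for each design and integrate. ∎

### A.2 Preliminary lemmas

**Proof of Lemma 1.** Suppose every point of $\mathcal K$ is within distance $\sqrt\varepsilon$ of an $m$-dimensional subspace. Split the Gram matrix accordingly. For positive semidefinite matrices, $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$. Hence
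$$\Gamma_n(\lambda)\le m\log(1+n/\lambda)+n\varepsilon/\lambda.$$
By compactness, $\Gamma_n(\sqrt n/j^4)=o(\sqrt n)$ for each fixed $j$. Let $c\to\infty$ so slowly that $\Gamma_n(\sqrt n/c^4)\le\sqrt n\,c^{-c}$ for large $n$.

In the Sobolev case $v\mapsto k(v)$ is Hölder continuous. A grid of order $n^{1/4}$ points then gives $\varepsilon\le n^{-\delta}$ for some $\delta>0$, and (1) holds with $c=\log n$. ∎

From now on $n$ is large, so that $\lambda\ge1$. Implicit constants do not depend on $n$.

Put $h_t=\langle k_t,A_t^{-1}k_t\rangle\le1/2$. The matrix determinant lemma gives $\sum_th_t\le-\sum_t\log(1-h_t)\le\Gamma_n(\lambda)$. Also, $A_s\le A_t\le2A_s$ when $0\le t-s\le\lambda$. On every sample path, therefore,
$$\sum_{t\le n}g_t\le\sqrt n\,\Gamma_n(\lambda)\prec n,\qquad\|G_t\|\le c^4,\qquad G_t\le G_s\le2G_t\quad(0\le t-s\le\lambda).\tag{6}$$

**Lemma A1.** *Let $D_t=\|\hat\eta_t-\eta\|_{A_t}^2$ and $\delta_t=\langle k_t,\hat\eta_{t-1}-\eta\rangle=\epsilon_t-\hat\epsilon_t$. Then*
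$$D_t=D_{t-1}-(1-h_t)(\epsilon_t-\delta_t)^2+\epsilon_t^2.\tag{7}$$
*Uniformly over $\mathcal P_n(M)$ and stopping times $N\le n$, we have $ED_N+E\sum_{t\le N}\delta_t^2\lesssim\lambda$.*

*Proof.* We have $\hat\eta_t-\eta=\hat\eta_{t-1}-\eta+A_t^{-1}k_t(\epsilon_t-\delta_t)$. Taking squared $A_t$-norms gives
$$D_t=D_{t-1}+\delta_t^2+2\delta_t(\epsilon_t-\delta_t)+h_t(\epsilon_t-\delta_t)^2,$$
which is (7). The conditional mean of $D_t-D_{t-1}$ is $-(1-h_t)\delta_t^2+h_t\sigma_t^2$. Optional stopping yields
$$ED_N+\tfrac12E\sum_{t\le N}\delta_t^2\le\lambda M^2+\sqrt M\,\Gamma_n(\lambda),$$
and $\Gamma_n(\lambda)=o(\lambda)$ by (1). ∎

By Cauchy–Schwarz, it follows that
$$E\sum_{t\le n}|\hat\epsilon_t^2-\epsilon_t^2|\lesssim\lambda+\sqrt{n\lambda}\prec n.\tag{8}$$

The next two lemmas concern one coordinate and one window $(t_0,t_1]$, of length $m\ge n/c$. Unlabelled sums run over this window. Define
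$$U_t=\|S_t\|_{G_t}^2,\qquad\mu_t=G_tS_t,\qquad u_t=\hat d_t-\hat\sigma_t^2w_t,\qquad v_t=u_t-\langle k_t,\mu_t\rangle,$$
with $\mu_t=0$ and $U_t=0$ for $t\le t_0$.

**Lemma A2.** *The following hold on every sample path.*

*(i) For $t\in(t_0,t_1]$, with sums over $t_0<s\le t$,*
$$\sum_sw_su_s\ge0,\qquad U_t+\sum_s\hat\sigma_s^2w_s^2+2c\sum_s|v_s|\le\sum_s\hat d_s^2/\hat\sigma_s^2\le\kappa c^2n.$$

*(ii) $\mu_t-\mu_{t-1}=a_tG_tk_t$ with $|a_t|\lesssim c^3$.*

*(iii) For fixed $\ell$, $\sum|\langle k_t,\mu_t-\mu_{t-\ell}\rangle|\prec n$.*

*Proof.* The first order condition in (2) says that $v_t=0$ if $|w_t|<c$, and that $w_tv_t=c|v_t|$ in every case. Since $G_t\le G_{t-1}$,
$$U_{t-1}\ge\|S_t-w_tk_t\|_{G_t}^2\ge U_t-2w_t\langle k_t,\mu_t\rangle.$$
Therefore
$$U_t-U_{t-1}+2c|v_t|\le2w_tu_t\le\hat d_t^2/\hat\sigma_t^2-\hat\sigma_t^2w_t^2.$$
Summing proves (i).

From $A_t\mu_t=A_{t-1}\mu_{t-1}+\sqrt n\,w_tk_t$ we obtain the identity in (ii), with $a_t=w_t-\langle k_t,\mu_{t-1}\rangle/\sqrt n$. The bound follows from $\|\mu_{t-1}\|^2\le c^4U_{t-1}\le\kappa c^6n$.

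For $0\le t-s<\ell$, (6) gives $|\langle k_t,G_sk_s\rangle|\le\sqrt{2g_tg_s}\le g_t+g_s$. The sum in (iii) is thus $O(\ell c^3\sum g_t)\prec n$. ∎

**Lemma A3.** *Under Assumptions 1–4, $\sum(w_t-e_t)^2=o_P(m)$.*

*Proof.* Assumption 4 gives $\sum\hat d_t^2=O_P(m)$. By Lemma A2(i),
$$U_{t_1}+\sum w_t^2+\sum u_t^2=O_P(m),\qquad\sum|v_t|=o_P(m).\tag{9}$$
Put $\hat p_t=\hat d_t-\hat\sigma_t^2e_t$. The variances are bounded and $e_t\in L_2$, so Assumption 4 implies $\sum(\hat p_t-p_t)^2=o_P(m)$. Since $\hat\sigma_t^2(w_t-e_t)=\hat p_t-u_t$ and $\sum w_tu_t\ge0$,
$$\sum\hat\sigma_t^2(w_t-e_t)^2\le\sum(w_t-e_t)p_t+\sum e_tu_t+o_P(m).\tag{10}$$

For fixed $x\in\mathcal H$,
$$\Big|\sum w_t\langle k_t,x\rangle\Big|=|\langle S_{t_1},x\rangle|\le U_{t_1}^{1/2}\|x\|\Big(\frac{\lambda+n}{\sqrt n}\Big)^{1/2}=o_P(m).$$
Also $\sum e_t\langle k_t,x\rangle=o_P(m)$ by the ergodic theorem, because the summands have mean zero. Approximate $p_t$ in $L_2$ by $\langle k_t,x\rangle$ and use (9) with Cauchy–Schwarz. The first sum on the right of (10) is then $o_P(m)$. It remains to show that $\sum e_tu_t=o_P(m)$.

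*Case (a).* Put $\xi_t=e_tk_t$. By (9), Lemma A2(iii) and boundedness of $e_t$, it suffices to treat $\sum\langle\xi_t,\mu_{t-1}\rangle$. Let $\mathcal G_t=\mathcal F_{t-1}$, so that $\xi_t$, $\mu_t$ and $G_t$ are $\mathcal G_t$-measurable.

The series $z_t=\sum_{j\ge1}E[\xi_{t+j}|\mathcal G_t]$ converges in $L_2$, and $E[\xi_t+z_t|\mathcal G_{t-1}]=z_{t-1}$. Summation by parts gives
$$\sum\langle\xi_t,\mu_{t-1}\rangle=\sum\langle\xi_t+z_t-z_{t-1},\mu_{t-1}\rangle+\sum\langle z_t,\mu_t-\mu_{t-1}\rangle-\langle z_{t_1},\mu_{t_1}\rangle.$$
The last term is $O_P(c^3\sqrt n)$. Since $\|\mu_t-\mu_{t-1}\|\lesssim c^5\sqrt{g_t}$, the middle term is $o_P(m)$ by Cauchy–Schwarz and (6).

The first term is a martingale. As $U_{t-1}\le\kappa c^2n$, its $L_2$ norm is at most a constant times
$$c\sqrt n\,\Big(\sum E\|\xi_t+z_t\|_{G_{t-1}}^2\Big)^{1/2}.$$
Write $\xi_t+z_t=\sum_{j\ge0}E[\xi_{t+j}|\mathcal G_t]$ and split the series at $\ell=\lceil c^{5/(a-1)}\rceil$. For $j<\ell$, (6) gives $\|\xi_{t+j}\|_{G_{t-1}}^2\lesssim g_{t+j}$ if $t+j\le n$, and the bound $O(c^4)$ otherwise. For $j\ge\ell$, use $\|G_{t-1}\|\le c^4$ and Assumption 3(a). By the Minkowski and conditional Jensen inequalities, the last display is at most a constant times
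$$c\sqrt n\,\Big\{\ell\big(\sqrt n\,\Gamma_n(\lambda)+\ell c^4\big)^{1/2}+c^2\sqrt n\,\ell^{1-a}\Big\}=O(n/c^2)=o(m).$$

*Case (b).* The density condition implies $E[e_t|k_t]=0$. Given $\varepsilon>0$, approximate $e_t$ in $L_2$ by a bounded function of finitely many lags, and subtract the conditional mean of that function given $k_t$. This gives a bounded $\bar e_t$ with
$$E[\bar e_t|k_t]=0,\qquad E(e_t-\bar e_t)^2\le\varepsilon^2,$$
where $(\bar e_t,k_t)$ is a function of $W_{t-L},\dots,W_{t-1}$ for some $L$. By (9), replacing $e_t$ with $\bar e_t$ changes $m^{-1}\sum e_tu_t$ by $O_P(\varepsilon)$.

Let $[\cdot]_R$ denote truncation to $[-R,R]$. Then
$$\big|u_t-[\langle k_t,\mu_{t-\ell}\rangle]_R\big|\le u_t^2/R+|v_t|+|\langle k_t,\mu_t-\mu_{t-\ell}\rangle|.$$
Put $\Xi_t=\bar e_t[\langle k_t,\mu_{t-\ell}\rangle]_R$. For fixed $\ell>L$, (9) and Lemma A2(iii) give
$$m^{-1}\sum\bar e_tu_t=m^{-1}\sum\Xi_t+O_P(\|\bar e\|_\infty/R)+o_P(1).$$

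For every non-random $x$, the variable $\bar e_t[\langle k_t,x\rangle]_R$ has mean zero. As $\mu_{t-\ell}$ is $\mathcal F_{t-\ell}$-measurable, the definition of the $\beta$-mixing coefficient yields
$$E\big|E[\Xi_t|\mathcal F_{t-\ell}]\big|\le2R\|\bar e\|_\infty\,\beta(\ell-L).$$
The variables $\Xi_t-E[\Xi_t|\mathcal F_{t-\ell}]$ are bounded and are uncorrelated at lags of $\ell$ or more, so their average tends to zero in $L_2$. Let $n\to\infty$, then $\ell\to\infty$, then $R\to\infty$, and finally $\varepsilon\to0$. ∎

### A.3 Results in Sections 3–5

**Proof of Theorem 3.** Take any sequence of laws in $\mathcal P_n(M)$. In each coordinate,
$$\sum_{n_0<t\le N}w_t(y_t-\langle k_t,\hat\eta_N\rangle)=\sum_{n_0<t\le N}w_t\epsilon_t-\langle S_N,\hat\eta_N-\eta\rangle.$$
Since $N$ is a stopping time, Lemmas A1 and A2 give
$$E\langle S_N,\hat\eta_N-\eta\rangle^2\le E[U_ND_N]/\sqrt n\lesssim c^2\sqrt n\,\lambda=n/c^2.$$
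As $\|\hat B\|^2\le c$, it follows that
$$T_n=\sum_t\Psi_t+(I-Q_{N-1})^{1/2}Z+O_P(c^{-1/2}),\qquad\Psi_t=n^{-1/2}\hat Bw_t\epsilon_t\mathbf 1\{n_0<t\le N\}.\tag{11}$$
The $\Psi_t$ are martingale differences with $E\max_t|\Psi_t|^4\lesssim c^6/n$. Together with (8), this gives $\sum_t\Psi_t\Psi_t'=Q_{N-1}+o_P(1)$.

Suppose first that $\hat r$ is constant. Represent $Z$ as $n^{-1/2}\sum_{j\le n}Z_j$, with the $Z_j$ independent standard normal vectors. Append the increments $n^{-1/2}(I-Q_{N-1})^{1/2}Z_j$ to the array $(\Psi_t)$. The extended martingale difference array has a largest increment tending to zero in $L_2$, and quadratic variation tending to $I$ in probability. The martingale central limit theorem (McLeish, 1974, Theorem 2.3) and the Cramér–Wold device give $T_n\rightsquigarrow\mathcal N(0,I)$.

For random $\hat r$, pass to a subsequence along which each $P(\hat r=r)$ converges. Condition on each of these events that has a positive limiting probability. Such an event belongs to $\mathcal F_{n_0}$, so the martingale property and the bounds above are preserved. Hence $P\psi_n\to\alpha$ along every sequence of laws. ∎

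**Proof of Theorem 4.** Work under $P$. The differences $w_t-e_t$ are predictable, so Lemma A3 and Lenglart's inequality give $\sum|w_t-e_t|^2\epsilon_t^2=o_P(m)$ in each window. By (8) and the ergodic theorem, $\hat V\xrightarrow{P}J$ and
$$\max_{n_0<t\le n}\Big\|\frac1n\sum_{n_0<s\le t}w_sw_s'\hat\epsilon_s^2-\frac{t-n_0}{n}J\Big\|\xrightarrow{P}0.$$
Since $P(\hat r=r)\to1$, we have $\hat B'\hat B\xrightarrow{P}J^\dagger$, the Moore–Penrose inverse, and $\hat BJ\hat B'\xrightarrow{P}I_r$. Thus $N/n\xrightarrow{P}1$ and $Q_{N-1}\xrightarrow{P}I_r$.

The martingale $n^{-1/2}\sum_{t\le n}(w_t\mathbf 1\{n_0<t\le N\}-e_t)\epsilon_t$ has predictable variation $o_P(1)$, and so is itself $o_P(1)$. By (11),
$$|T_n|^2=\bar g_n'J^\dagger\bar g_n+o_P(1),\qquad\bar g_n=n^{-1/2}\sum_{t\le n}e_t\epsilon_t.$$
The central limit theorem for stationary ergodic martingale differences applies jointly to $\bar g_n$ and the log likelihood ratio. By (3), their limiting covariance is
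$$E[e_t(d_t'\tau+\langle k_t,b_1\rangle)]=J\tau.$$
Le Cam's third lemma gives $\bar g_n\rightsquigarrow\mathcal N(J\tau,J)$ under $P_{n,h}$. By contiguity, $|T_n|^2\rightsquigarrow\chi_r^2(\tau'J\tau)$. ∎

**Proof of Proposition 2.** The first step follows Györfi and Lugosi (2002). For each number of lags, take a countable sup-norm dense family of continuous, compactly supported functions of those lags. Enumerate the union as $(f_j)$. It is dense in $L_2(\mathcal F_{t-1})$ under every law. Let $f_{j,t}$ be the value of $f_j$ at time $t$, truncated to $[-c,c]$ and set to zero while its lags are unavailable.

Let $\zeta_t\in L_2$ be an observed stationary target. Forecast $[\zeta_t]_c$ by the exponentially weighted average $\hat\zeta_t$ of the $f_{j,t}$, with prior weights $2^{-j}$ and learning rate $1/(8c^2)$. Squared loss on $[-c,c]$ is exp-concave at this rate. The cumulative loss therefore exceeds that of $f_j$ by at most $8c^2j\log2$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). With $\bar\zeta_t=E[[\zeta_t]_c|\mathcal F_{t-1}]$, taking expectations gives
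$$\sum_{t\le m}E(\hat\zeta_t-\bar\zeta_t)^2\le\sum_{t\le m}E(f_{j,t}-\bar\zeta_t)^2+8c^2j\log2.$$
Since $j$ is arbitrary, $m^{-1}\sum_{t\le m}E(\hat\zeta_t-E[\zeta_t|\mathcal F_{t-1}])^2\to0$ for $m\in\{n_0,n\}$.

Apply this to $y_t$, $y_t^2$ and each coordinate of $\dot y_t$. Let $\hat\sigma_t^2$ be the forecast of $y_t^2$ minus the squared forecast of $y_t$, truncated to $[1/\kappa,\kappa]$. This has the required consistency.

For the second term in (4), consider one coordinate. Let $n_1=\lceil n/c^2\rceil$ and $x_n=\hat\eta_{n_1}-\eta$. Lemma A1 gives
$$\|x_n\|=O_P(1),\qquad n_1^{-1}\sum_{t\le n_1}\langle k_t,x_n\rangle^2=o_P(1).$$
The empirical versions of $C=E[k_t\otimes k_t]$ and $\dot C=E[\dot k_t\otimes\dot k_t]$ converge in Hilbert–Schmidt norm by the ergodic theorem. Hence $\langle x_n,Cx_n\rangle=o_P(1)$.

The operator $\dot C$ is compact and vanishes on $\ker C$. By weak compactness of balls, any bounded sequence with $\langle x,Cx\rangle\to0$ also has $\langle x,\dot Cx\rangle\to0$. Therefore $m^{-1}\sum_{t\le m}\langle\dot k_t,x_n\rangle^2=o_P(1)$.

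Estimate $\langle\dot k_t,\eta\rangle$ by $\langle\dot k_t,\hat\eta_{n_1}\rangle\mathbf 1\{t>n_1\}$. The first $n_1=o(n_0)$ terms are negligible. Subtract the forecast of $\dot y_t$ and truncate to $[-c,c]$ to obtain $\hat d_t$. Truncation preserves consistency because $d_t\in L_2$. ∎

**Proof of Theorem 5.** Take any sequence of laws in $\mathcal A_n(\tau)$. Now $y_t=\langle k_t,\eta\rangle+\epsilon_t+\tau X_t/\sqrt n$. Along each sample path, the ridge estimates and residuals are linear in the responses.

Apply the algebraic identity (7) to the added responses $\tau X_t/\sqrt n$, whose squares sum to at most $\tau^2$. Their contribution to $\hat\eta_t$ has squared $A_t$-norm at most $\tau^2$. Their contributions to the $\hat\epsilon_t$ have squares summing to at most $2\tau^2$. The bounds $ED_N\lesssim\lambda$ and (8) therefore still hold. The proof of Theorem 3 gives
$$T_n=Z_n+\tau\Lambda_n,\qquad Z_n\rightsquigarrow\mathcal N(0,1),$$
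where, by Lemma A2(i),
$$\Lambda_n=\frac1{n\hat V^{1/2}}\sum_{n_0<t\le N}w_tX_t\ \ge\ \frac1{n\hat V^{1/2}}\sum_{n_0<t\le N}w_t^2.$$

Consider either full window and put $\nu_t=X_t-E[X_t|\mathcal F_{t-2},k_t]$. The sum $\sum\nu_t\langle k_t,\mu_{t-1}\rangle$ is a martingale. Since $\langle k_t,\mu_{t-1}\rangle^2\le2g_tU_{t-1}\le2ng_t$, its variance is $\prec n^2$. Lemma A2(i) and (iii) then give $\sum\nu_t(X_t-w_t)=o_P(m)$.

By the martingale law of large numbers, $\sum\nu_tX_t=\sum\nu_t^2+o_P(m)$ and $\sum\nu_t^2\ge\underline vm-o_P(m)$. Using Lemma A2(i) once more,
$$m\ \ge\ \sum w_t^2\ \ge\ 2\sum\nu_tw_t-\sum\nu_t^2\ \ge\ \underline vm-o_P(m).$$

By (8) and Doob's inequality, the partial sums of $w_t^2(\hat\epsilon_t^2-\sigma_t^2)$ are uniformly $o_P(m)$. Hence
$$\underline v\,\underline\sigma^2-o_P(1)\le\hat V\le\sqrt M+o_P(1).$$
If $N=n$, then $\Lambda_n\ge\underline v/M^{1/4}-o_P(1)$. If $N<n$, then $Q_N\ge1$, so
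$$\Lambda_n\ge\hat V^{1/2}/\sqrt M-o_P(1)\ge\underline v^{1/2}\underline\sigma/\sqrt M-o_P(1).$$
As $\underline v\le1$ and $\underline\sigma\le M^{1/4}$, both bounds are at least $\underline v\,\underline\sigma/\sqrt M-o_P(1)$. The claim follows by retaining only the rejection tail with the sign of $\tau$. ∎

**Proof of Corollary 1.** In both examples $k_t=k(V_t)$ is a function of $W_{t-1}$. Smooth functions are dense in $L_2$ of any law on a cube, so Assumption 3(b) holds.

In Example 2, $\dot k_t=0$ and $\dot y_t=-X_t$, so Proposition 2 applies.

In Example 1, $\dot y_t=0$. Since $s>3/2$, the space $H^s$ embeds in $C^1$, and $\langle\dot k_t,x\rangle=x'(V_t)X_{2t}$ defines a square integrable $\dot k_t$. If $x(V_t)=0$ a.s., then $x$ vanishes on the support of $V_t$. That support has no isolated points, so $x'$ vanishes there too. Proposition 2 again applies, and Theorem 4 completes the proof. ∎
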